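# A Short Convergence Proof for Stochastic Semi-Gradient Descent in Mean Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

SemiSGD, due to Zhang, Chen, and Di, learns a mean field equilibrium by updating a value function and a population measure together along one trajectory. Its main guarantee is a one-step inequality for the mean squared error. The original proof tracks the steady distribution of the moving parameter and compares the real trajectory with a virtual one. We give a shorter, self-contained proof that uses the mixing of only one Markov chain, the chain at equilibrium. One sequence of test functions accounts for both the changing transition kernel and the correlation between iterate and sample, and the theorem follows by telescoping. The argument needs no virtual trajectory, perturbation theorem, or Poisson equation. It keeps the original assumptions and contraction factor, and it removes the logarithm from the remainder. As a consequence, the last iterate has mean squared error $O(1/T)$.

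## 1 Introduction

In a mean field game (MFG) (Huang et al., 2006; Lasry & Lions, 2007), a representative agent responds to the state distribution of a large population. Learning an equilibrium therefore means learning two objects, a policy and a population. Zhang, Chen, and Di (2025), hereafter ZCD, place both in one parameter $\xi$ and update it by stochastic semi-gradient descent (SemiSGD). Their Theorem 1 states that

$$
\mathbb E\|\xi_{t+1}-\xi_*\|^2\le(1-\alpha_t w)\,\mathbb E\|\xi_t-\xi_*\|^2+H^2\,O(\alpha_t^2\log\alpha_t^{-1})+\frac{\max\{L_P,L_\pi,L_r\}^2H^4}{w}\,O(\alpha_t^3\log^4\alpha_t^{-1}). \tag{1}
$$

Here $\xi_*$ is the equilibrium, $\alpha_t$ is the step-size, and the other constants are recalled in Section 3.

The difficulty is that $\xi_t$ controls the chain that produces its own samples. The proof in ZCD has eleven lemmas and three main stages: 1) it shows that the steady distribution is Lipschitz in the parameter, using a *perturbation theorem*; 2) it builds a *virtual trajectory* whose parameter is frozen at a past iterate, and compares its law with the real one; 3) it splits the drift into *four terms* and bounds each separately.

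Must one follow the moving steady distribution at all? The transition kernel at $\xi$ differs from the equilibrium kernel by $O(\|\xi-\xi_*\|)$. The drift of the squared error is also $O(\|\xi-\xi_*\|)$. Exchanging the two kernels thus costs $O(\|\xi-\xi_*\|^2)$, which has the same order as the descent term. We show that the contractivity condition of ZCD pays for this exchange at all past steps together.

**Main results.**

- We prove (1) from first principles under the assumptions of ZCD (Theorem 1). The stages above are replaced by one short lemma (Lemma 4) and a telescoping sum.
- Our inequality is explicit and holds at every time for every deterministic step-size sequence. In the regime of (1), its remainder is $H^2\,O(\alpha_t^2)$.
- We deduce an $O(\epsilon^{-2})$ sample complexity for the last and the averaged iterates (Corollary 2). The best bound in ZCD is $O(\epsilon^{-2}\log\epsilon^{-1})$.
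- A two-state game shows that our remainder has the right order, and that the step-size conditions used to prove (1) cannot be dropped (Proposition 2).

**Related work.** The only earlier proof of (1) that we know is that of ZCD. It adapts the virtual trajectory of Zou et al. (2019), which extends the fixed-policy analysis of Bhandari et al. (2018). Mitra (2024) gives a short analysis of temporal difference learning, but for a fixed kernel.

The standard alternative for a moving kernel solves a Poisson equation at every parameter (Benveniste et al., 1990; Karimi et al., 2019). The closest result of this kind is by Li & Wai (2022), who already obtain a logarithm-free $O(1/T)$ rate in performative prediction. That route needs the Poisson solution to vary regularly with the parameter. Li & Wai assume this regularity, while Nanda & Chen (2025) and Singh et al. (2026) derive it by sensitivity analysis. The route also controls the noise after summation over time, whereas (1) concerns a single step.

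Several of our ingredients are borrowed. Drusvyatskiy & Xiao (2023) treat decision-dependent samples, drawn afresh at each step, as biased samples from the equilibrium distribution. Exchanging kernels one step at a time, with mixing coefficients as weights, is the mechanism behind the perturbation bound of Mitrophanov (2005). Our corrected test functions are in the spirit of the perturbed test function method (Kushner & Yin, 2003). Treating the noise as a scalar Lipschitz function of the parameter follows Bhandari et al. (2018). Lemmas 1 and 2 are routine estimates with counterparts in ZCD, and the second goes back to Tsitsiklis & Van Roy (1997). Our contribution is to run the kernel exchange on the joint process of iterates and observations, against the equilibrium kernel alone. No result from these works is used without proof.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\Delta^d$ is the probability simplex. As in ZCD, $\|\cdot\|_{\rm TV}$ is the $L_1$ norm of a signed measure, so $|\nu h|\le\|\nu\|_{\rm TV}\|h\|_\infty$, where $\nu h=\int h\,d\nu$. For a Markov kernel $K$, we write $Kh(o)=\int h(o')K(o,do')$. Applied to a function of $(\xi,o)$, a kernel acts on $o$ with $\xi$ held fixed. All maps are assumed measurable.

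## 2 Stochastic semi-gradient descent for MFGs

### 2.1 Revisit MFGs with population-aware linear function approximation

The game has a state space $\mathcal S$, an action space $\mathcal A$, and a discount factor $\gamma\in(0,1)$. Both spaces may be continuous. Given a population distribution $M$, the transition kernel is $P(\cdot\mid s,a,M)$ and the reward is $r(s,a,M)$, with $|r|\le R$. A policy operator $\Gamma_\pi$ maps action-value functions to policies.

Fix features $\phi:\mathcal S\times\mathcal A\to\mathbb R^{d_1}$ with $\|\phi(s,a)\|\le1$. Fix also a vector $\psi$ of $d_2$ probability densities on $\mathcal S$ with $\|\psi(s)\|_1\le F$, and let $G_\psi=\int\psi(s)\psi(s)^Tds$. The parameter set is

$$
\Xi=\{\theta\in\mathbb R^{d_1}:\|\theta\|\le D\}\times\Delta^{d_2}.
$$

A parameter $\xi=(\theta;\eta)$ gives a value function $Q_\theta=\langle\phi,\theta\rangle$, a policy $\pi_\theta=\Gamma_\pi(Q_\theta)$, and a population $M_\eta=\langle\psi,\eta\rangle$. We write $P_\eta$ and $r_\eta$ for the transition kernel and reward at $M_\eta$. The operator $\mathcal P_\xi$ advances a state distribution by one step under $\pi_\theta$ and $P_\eta$.

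**Definition 1 (Mean field equilibrium).** A parameter $\xi\in\Xi$ is a *mean field equilibrium (MFE)* if $\mathcal P_\xi M_\eta=M_\eta$ and, for all $(s,a)$,

$$
Q_\theta(s,a)=r_\eta(s,a)+\gamma\,\mathbb E\,Q_\theta(s',a'),\qquad s'\sim P_\eta(\cdot\mid s,a),\quad a'\sim\pi_\theta(\cdot\mid s').
$$

### 2.2 SemiSGD and its observation chain

The semi-gradient at an observation $o=(s,a,s',a')$ is

$$
\mathfrak g(\xi;o)=\Big(\phi(s,a)\big[Q_\theta(s,a)-\gamma Q_\theta(s',a')-r_\eta(s,a)\big]\ ;\ G_\psi\eta-\psi(s')\Big).
$$

SemiSGD starts at $\xi_0\in\Xi$ and uses deterministic step-sizes $\alpha_t>0$. With $\Pi$ the Euclidean projection onto $\Xi$, it iterates

$$
\xi_{t+1}=\Pi\big(\xi_t-\alpha_t\,\mathfrak g(\xi_t;O_t)\big). \tag{2}
$$

The law of $O_0$ is arbitrary. For $t\ge1$, the history $O_0,\dots,O_{t-1}$ determines $\xi_t$, and given this history,

$$
O_t\sim K_{\xi_t}(O_{t-1},\cdot). \tag{3}
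$$

The kernel $K_\xi$ moves $(s,a,s',a')$ to $(s',b,s'',b')$ by drawing

$$
b\sim\pi_\theta(\cdot\mid s'),\qquad s''\sim P_\eta(\cdot\mid s',b),\qquad b'\sim\pi_\theta(\cdot\mid s'').
$$

One may instead keep the previous action, $b=a'$, as in SARSA. Everything below holds for both conventions.

Fix a target $\xi_*=(\theta_*;\eta_*)\in\Xi$, and write $K_*=K_{\xi_*}$ and $\mathcal P_*=\mathcal P_{\xi_*}$. Let $\nu_*$ be the invariant distribution of $\mathcal P_*$, which is unique under Assumption 3 below. Let $\mu_*$ be the law of $(s,a,s',a')$ when $s\sim\nu_*$ and the other entries follow $\pi_{\theta_*}$ and $P_{\eta_*}$. We call $\xi_*$ a *stationary point* if $\mathbb E_{O\sim\mu_*}\,\mathfrak g(\xi_*;O)=0$.

**Proposition 1 (Equilibria are stationary).** *Every MFE is a stationary point.*

The proof is in Appendix A. We prove convergence to any stationary point. This also covers the use of (1) for non-linear MFGs in ZCD, where the target enters the proof only through stationarity.

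## 3 Sample complexity analysis

**Assumption 1 (Lipschitz MDP).** For all $(s,a)$ and all populations $M_1,M_2$,

$$
\begin{aligned}
\|P(\cdot\mid s,a,M_1)-P(\cdot\mid s,a,M_2)\|_{\rm TV}&\le (L_P/\sqrt{d_2})\,\|M_1-M_2\|_{\rm TV},\\
|r(s,a,M_1)-r(s,a,M_2)|&\le (L_r/\sqrt{d_2})\,\|M_1-M_2\|_{\rm TV}.
\end{aligned}
$$

**Assumption 2 (Lipschitz policy operator).** For all $s,Q_1,Q_2$,

$$
\|\Gamma_\pi(Q_1)(\cdot\mid s)-\Gamma_\pi(Q_2)(\cdot\mid s)\|_{\rm TV}\le L_\pi\|Q_1-Q_2\|_\infty .
$$

**Assumption 3 (Uniform ergodicity at the target).** For some $m\ge1$ and $\rho\in(0,1)$, every state distribution $M$ satisfies $\|\mathcal P_*^kM-\nu_*\|_{\rm TV}\le m\rho^k$ for all $k\ge0$.

We use the constants of ZCD:

$$
H=(1+\gamma)D+R+2F,\qquad \sigma=2+\hat n+\frac{m\rho^{\hat n}}{1-\rho},\qquad \hat n=\lceil\log_\rho m^{-1}\rceil,
$$

$$
L=\max\{L_P,L_\pi\},\qquad w=\tfrac12\min\big\{\lambda_{\min}(G_\psi),\ (1-\gamma)\,\lambda_{\min}\big(\mathbb E_{\mu_*}[\phi(s,a)\phi(s,a)^T]\big)\big\}\le\tfrac12 .
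$$

**Assumption 4 (Contractivity).** We have $w>0$ and $3\sigma LH+L_r\le2w$.

These are the four assumptions of ZCD, except that they impose Assumption 3 at every parameter. Our bound is expressed through the mixing weights

$$
\beta_k=\min\{1,m\rho^{k-2}\},\qquad k\ge0.
$$

The first $\hat n+2$ weights equal $1$, and the others form a geometric sequence starting at $m\rho^{\hat n}$. Hence $\sum_{k\ge0}\beta_k=\sigma$.

**Theorem 1 (One-step progress).** *Let $\xi_*\in\Xi$ be an MFE, or any stationary point, and let Assumptions 1–4 hold. For all integers $0\le n\le t$,*

$$
\mathbb E\|\xi_{t+1}-\xi_*\|^2\le(1-\alpha_tw)\,\mathbb E\|\xi_t-\xi_*\|^2+24H^2\alpha_t\sum_{k=0}^n\beta_k\alpha_{t-k}+4H\alpha_t\beta_n\,\mathbb E\|\xi_{t-n}-\xi_*\|. \tag{4}
$$

*In particular, suppose that $\alpha_t<1$ and that $\tau=\lceil\log_\rho\alpha_t\rceil$ satisfies*

$$
\tau\le t\qquad\text{and}\qquad\alpha_{t-k}\le C_\alpha\alpha_t\quad\text{for }0\le k\le\tau. \tag{5}
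$$

*Then, with $C=24\sigma C_\alpha+8m\rho^{-2}(1+H^{-1})$,*

$$
\mathbb E\|\xi_{t+1}-\xi_*\|^2\le(1-\alpha_tw)\,\mathbb E\|\xi_t-\xi_*\|^2+CH^2\alpha_t^2. \tag{6}
$$

**Remark 1 (Comparison with the original statement).** The $O(\cdot)$ terms in (1) refer to $\alpha_t\to0$ and hide $m$, $\rho$, and $C_\alpha$. Thus (6) implies (1). The term $H^{-1}$ in $C$ is harmless: it is dominated by $\log\alpha_t^{-1}$, and the proof in ZCD takes $H\ge1+\gamma$ in any case. Condition (5) is also theirs. Their proof looks back the same $\tau$ steps and uses $\alpha_{t-\tau}\le C_\alpha\alpha_t$ for non-increasing step-sizes. Section 4 shows that (1) can fail without (5), while (4) needs no such condition.

**Corollary 1 (Constant step-size).** *In the setting of Theorem 1, let $\alpha_t\equiv\alpha$. For all $T\ge0$,*

$$
\mathbb E\|\xi_T-\xi_*\|^2\le e^{-\alpha wT}\|\xi_0-\xi_*\|^2+\frac{28\,\sigma H^2\alpha}{w}.
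$$

**Corollary 2 (Linearly decaying step-size).** *In the setting of Theorem 1, let $\alpha_t=4/(w(t+1))$ and $\tilde\xi_T=\frac{2}{T(T+1)}\sum_{t=1}^Tt\,\xi_t$. For all $T\ge1$,*

$$
\max\big\{\mathbb E\|\xi_T-\xi_*\|^2,\ \mathbb E\|\tilde\xi_T-\xi_*\|^2\big\}\le\frac{400\,\sigma^2H^2}{w^2T}.
$$

The proofs are in Appendices B and C. They rest on two observations.

**Spare descent pays for the changing kernel.** If observations were drawn from $\mu_*$, the drift would be more negative than the theorem requires, by a multiple of $\|\xi-\xi_*\|^2$. We divide this surplus among the past steps, giving the fraction $\beta_k/\sigma$ to lag $k$. Mixing damps the effect of exchanging $K_\xi$ for $K_*$ at lag $k$ by the same factor $\beta_k$. Assumption 4 ensures that each share covers its exchange.

**Moving the iterate back one step is cheap.** After an exchange, the iterate is one step ahead of the observation. Moving it back costs $O(H^2\beta_k\alpha_{t-k})$ at lag $k$. The weights $\beta_k$ are summable, so no logarithm appears.

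## 4 Tightness on a two-state game

This section is not needed for Theorem 1. Denote the one-step remainder by

$$
\mathcal R_t=\mathbb E\|\xi_{t+1}-\xi_*\|^2-(1-\alpha_tw)\,\mathbb E\|\xi_t-\xi_*\|^2 .
$$

**Proposition 2 (Lower bounds on the remainder).** *For each $\rho\in[9/10,1)$, there is a two-state MFG satisfying Assumptions 1–4 with $H=7/2$, $w=1/8$, and $\sigma=2+1/(1-\rho)$, for which the following hold.*

1. *For a constant step-size $\alpha$, we have $\lim_{t\to\infty}\mathcal R_t\sim(\sigma-5/2)\,\alpha^2/16$ as $\alpha\to0$.*
2. *For a suitable initialization, $\mathcal R_0\ge\alpha_0/5$ for every $\alpha_0\le1$.*
3. *There is a non-increasing step-size sequence with $\alpha_t\to0$, $\sum_t\alpha_t=\infty$, and $\log\alpha_t^{-1}=o(t)$, such that $\mathcal R_t\ge\alpha_t^{3/2}/16$ infinitely often.*

The proof is in Appendix D. By the first item, the order $\sigma\alpha^2$ given by (4) cannot be improved. In particular, the bare term $\alpha_t^2H^2$ in the appendix restatement of the theorem in ZCD should be read as in (1), which is the bound their proof ends with. The other two items show that neither half of (5) can be omitted from (1). ZCD infer the second half from properties like those listed in item 3, but it has to be assumed.

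## 5 Conclusion

Under the contractivity condition, SemiSGD can be analyzed against its equilibrium chain alone. This shortens the proof of the one-step inequality and sharpens its remainder. The game enters the proof of (4) only through Lemmas 1–3, so the argument applies to any projected stochastic approximation satisfying the same bounds. It does rely on spare descent, and so it does not address the separate results of ZCD for policy operators with large Lipschitz constants.

## References

- A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
- J. Bhandari, D. Russo, and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. *COLT*, 2018.
- D. Drusvyatskiy and L. Xiao. Stochastic optimization with decision-dependent distributions. *Mathematics of Operations Research*, 48(2), 2023.
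- M. Huang, R. P. Malhamé, and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Communications in Information and Systems*, 6(3), 2006.
- B. Karimi, B. Miasojedow, E. Moulines, and H.-T. Wai. Non-asymptotic analysis of biased stochastic approximation scheme. *COLT*, 2019.
- H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
- J.-M. Lasry and P.-L. Lions. Mean field games. *Japanese Journal of Mathematics*, 2(1), 2007.
- Q. Li and H.-T. Wai. State dependent performative prediction with stochastic approximation. *AISTATS*, 2022. arXiv:2110.00800.
- A. Mitra. A simple finite-time analysis of TD learning with linear function approximation. arXiv:2403.02476, 2024.
- A. Yu. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. *Journal of Applied Probability*, 42(4), 2005.
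- P. Nanda and Z. Chen. A minimal-assumption analysis of Q-learning with time-varying policies. arXiv:2510.16132, 2025.
- R. Singh, V. S. Borkar, and E. Moulines. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791, 2026.
- J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5), 1997.
- C. Zhang, X. Chen, and X. Di. Stochastic semi-gradient descent for learning mean field games with population-aware function approximation. *ICLR*, 2025. arXiv:2408.08192.
- S. Zou, T. Xu, and Y. Liang. Finite-sample analysis for SARSA with linear function approximation. *NeurIPS*, 2019. arXiv:1902.02234.

# Appendix

## A Proof of Proposition 1

At an MFE, the Bellman equation says that the first block of $\mathfrak g(\xi_*;O)$ has mean zero given $(s,a)$. The population $M_{\eta_*}$ is invariant, so $s'\sim\nu_*=M_{\eta_*}$. Therefore $\mathbb E\,\psi(s')=\int\psi(s)\psi(s)^T\eta_*\,ds=G_\psi\eta_*$, and the second block has mean zero as well. ∎

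## B Preliminary lemmas

From here through Appendix C, the hypotheses of Theorem 1 are in force and all parameters lie in $\Xi$. Write $\Delta\xi=\xi-\xi_*=(\Delta\theta;\Delta\eta)$. Define the drift, its mean under the equilibrium chain, and the spare descent rate by

$$
f(\xi,o)=-\langle\Delta\xi,\mathfrak g(\xi;o)\rangle,\qquad \bar f(\xi)=\mu_*f(\xi,\cdot),\qquad \kappa=\tfrac12(3w-L_r).
$$

Assumption 4 gives $L_r\le2w\le1$, so $\kappa\ge w/2$.

We have $\|Q_\theta-Q_{\theta'}\|_\infty\le\|\theta-\theta'\|$ and $\|M_\eta-M_{\eta'}\|_{\rm TV}\le\|\eta-\eta'\|_1\le\sqrt{d_2}\,\|\eta-\eta'\|$. By Assumptions 1 and 2, the maps $\theta\mapsto\pi_\theta(\cdot\mid s)$, $\eta\mapsto P_\eta(\cdot\mid s,a)$, and $\eta\mapsto r_\eta(s,a)$ are therefore Lipschitz with constants $L_\pi$, $L_P$, and $L_r$.

**Lemma 1 (Drift bounds).** *We have $\|\mathfrak g(\xi;o)\|\le H$, and hence $|f(\xi,o)|\le H\|\Delta\xi\|$. Moreover, $f(\cdot,o)$ is $5H$-Lipschitz.*

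*Proof.* The vector $G_\psi\eta$ is the mean of $\psi$ under $M_\eta$, so its norm is at most $F$. The two blocks of $\mathfrak g$ thus have norms at most $(1+\gamma)D+R$ and $2F$, which sum to $H$. Next,

$$
f(\xi',o)-f(\xi,o)=\langle\xi-\xi',\mathfrak g(\xi;o)\rangle+\langle\xi'-\xi_*,\ \mathfrak g(\xi;o)-\mathfrak g(\xi';o)\rangle .
$$

Let $d=\|\xi-\xi'\|$. The first term is at most $Hd$. In the second term, the $\theta$-block contributes at most $2D(1+\gamma+L_r)d$, and the $\eta$-block contributes $\langle G_\psi(\eta'-\eta_*),\eta-\eta'\rangle\le2Fd$. Since $L_r\le1$, these two contributions total at most $4Hd$. ∎

**Lemma 2 (Descent under the equilibrium chain).** *We have $\bar f(\xi)\le-(\kappa+w/2)\|\Delta\xi\|^2$. Consequently, $\max\{\kappa,w\}\,\|\Delta\xi\|\le H$.*

*Proof.* Let $O=(s,a,s',a')\sim\mu_*$. The variables $z=\langle\phi(s,a),\Delta\theta\rangle$ and $z'=\langle\phi(s',a'),\Delta\theta\rangle$ have the same law, so $\mathbb E[zz']\le\mathbb E[z^2]$. Since $\mathfrak g(\xi_*;O)$ has mean zero, we may subtract it from $\mathfrak g(\xi;O)$ to get

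$$
\begin{aligned}
\bar f(\xi)&=-\mathbb E[z(z-\gamma z')]-\langle\Delta\eta,G_\psi\Delta\eta\rangle+\mathbb E\big[z\,(r_\eta-r_{\eta_*})(s,a)\big]\\
&\le-2w\|\Delta\theta\|^2-2w\|\Delta\eta\|^2+L_r\|\Delta\theta\|\|\Delta\eta\|\\
&\le-(2w-L_r/2)\|\Delta\xi\|^2 .
\end{aligned}
$$

Here $2w-L_r/2=\kappa+w/2\ge\max\{\kappa,w\}$. The second claim follows because $|\bar f(\xi)|\le H\|\Delta\xi\|$. ∎

**Lemma 3 (Observation kernels).**

*(a) For every $o$, we have $\|K_\xi(o,\cdot)-K_*(o,\cdot)\|_{\rm TV}\le\kappa\|\Delta\xi\|/(\sigma H)$.*

*(b) For every bounded $h$ and $k\ge0$, there is a constant $c$ with $\|K_*^kh-c\|_\infty\le\beta_k\|h\|_\infty$. Also, $\|K_*^kh-\mu_*h\|_\infty\le2\beta_k\|h\|_\infty$.*

*Proof.* (a) A transition draws one state and at most two actions. Changing these draws one at a time bounds the distance by

$$
2L_\pi\|\Delta\theta\|+L_P\|\Delta\eta\|\le\sqrt5\,L\|\Delta\xi\| .
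$$

Since $\sqrt5<9/4$, Assumption 4 gives $\sqrt5\,\sigma LH\le\frac34(2w-L_r)\le\kappa$.

(b) If $\beta_k=1$, both bounds are immediate, with $c=0$. Otherwise $k\ge2$ and $\beta_k=m\rho^{k-2}$. Run $K_*$ from any $o$, and let $s_j$ be the first entry of the observation after $j$ steps. Under either convention, the actions at $s_2,s_3,\dots$ are drawn from $\pi_{\theta_*}$. Hence $s_k$ has law $\mathcal P_*^{k-2}\operatorname{Law}(s_2)$, which is within $\beta_k$ of $\nu_*$. The rest of the $k$-th observation is generated from $s_k$ exactly as under $\mu_*$. Thus $\|K_*^k(o,\cdot)-\mu_*\|_{\rm TV}\le\beta_k$, and both bounds hold, with $c=\mu_*h$. ∎

## C Sample complexity analysis

### C.1 Key lemma

Let $\sigma_k=\sum_{j\ge k}\beta_j$. Then $\sigma_0=\sigma$ and

$$
\sigma_k\le\sigma\beta_k. \tag{7}
$$

This is clear if $\beta_k=1$. Otherwise $\sigma_k=\beta_k\sum_{j\ge0}\rho^j$, and $\rho^j\le\beta_j$.

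Define the test functions

$$
V_k(\xi,o)=K_*^kf(\xi,o)-\bar f(\xi)-\frac{\sigma_k}{\sigma}\,\kappa\|\Delta\xi\|^2,\qquad k\ge0 .
$$

The first two terms give the centered drift as predicted $k$ steps in advance by the equilibrium chain. The last term is the spare descent that has not yet been spent.

**Lemma 4 (Kernel exchange).** *For all $k\ge0$, $\xi$, and $o$:*

*(i) $K_\xi V_k(\xi,o)\le V_{k+1}(\xi,o)$;*

*(ii) $V_k(\cdot,o)$ is $12H\beta_k$-Lipschitz;*

*(iii) $V_k(\xi,o)\le2H\beta_k\|\Delta\xi\|$.*

*Proof.* (i) Since $\sigma_k-\sigma_{k+1}=\beta_k$,

$$
K_\xi V_k-V_{k+1}=(K_\xi-K_*)K_*^kf-\frac{\beta_k}{\sigma}\,\kappa\|\Delta\xi\|^2 .
$$

By Lemmas 1 and 3(b), the function $K_*^kf(\xi,\cdot)$ is uniformly within $\beta_kH\|\Delta\xi\|$ of a constant. The operator $K_\xi-K_*$ annihilates constants, so Lemma 3(a) gives

$$
(K_\xi-K_*)K_*^kf\le\frac{\kappa\|\Delta\xi\|}{\sigma H}\cdot\beta_kH\|\Delta\xi\|=\frac{\beta_k}{\sigma}\,\kappa\|\Delta\xi\|^2 .
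$$

(ii) Apply the second bound of Lemma 3(b) to $h=f(\xi,\cdot)-f(\xi',\cdot)$. With Lemma 1, this shows that $K_*^kf-\bar f$ is $10H\beta_k$-Lipschitz in $\xi$. The gradient of $\kappa\|\Delta\xi\|^2$ has norm at most $2H$ on the convex set $\Xi$, by Lemma 2. By (7), the last term of $V_k$ is therefore $2H\beta_k$-Lipschitz.

(iii) Drop the last term of $V_k$, and apply the second bound of Lemma 3(b) to $h=f(\xi,\cdot)$. ∎

### C.2 Proof of Theorem 1

By Lemma 2,

$$
f=V_0+\bar f+\kappa\|\Delta\xi\|^2\le V_0-\tfrac w2\|\Delta\xi\|^2 .
$$

The projection in (2) is non-expansive and fixes $\xi_*$. Expanding the square gives

$$
\begin{aligned}
\|\Delta\xi_{t+1}\|^2&\le\|\Delta\xi_t\|^2+2\alpha_tf(\xi_t,O_t)+\alpha_t^2H^2\\
&\le(1-\alpha_tw)\|\Delta\xi_t\|^2+2\alpha_tV_0(\xi_t,O_t)+\alpha_t^2H^2 .
\end{aligned} \tag{8}
$$

For all $j\ge1$ and $k\ge0$,

$$
\mathbb E\,V_k(\xi_j,O_j)\ \le\ \mathbb E\,V_{k+1}(\xi_j,O_{j-1})\ \le\ \mathbb E\,V_{k+1}(\xi_{j-1},O_{j-1})+12H^2\beta_{k+1}\alpha_{j-1}.
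$$

The first inequality conditions on $O_0,\dots,O_{j-1}$ and uses (3) and Lemma 4(i). The second uses Lemma 4(ii) and $\|\xi_j-\xi_{j-1}\|\le\alpha_{j-1}H$.

Chain these inequalities with $j=t-k$ for $k=0,\dots,n-1$, and bound the final term by Lemma 4(iii):

$$
\mathbb E\,V_0(\xi_t,O_t)\le12H^2\sum_{k=1}^n\beta_k\alpha_{t-k}+2H\beta_n\,\mathbb E\|\Delta\xi_{t-n}\| .
$$

Substituting this into the expectation of (8) proves (4), where the term $k=0$ covers $\alpha_t^2H^2$.

For (6), take $n=\tau$. The sum in (4) is at most $\sigma C_\alpha\alpha_t$. Moreover, $\beta_\tau\le m\rho^{-2}\alpha_t$ and $\|\Delta\xi\|\le2D+2\le2(H+1)$. ∎

### C.3 Proof of Corollaries

Let $u_t=\mathbb E\|\Delta\xi_t\|^2$. Lemma 2 gives $\|\Delta\xi\|\le H/w$, so (4) with $n=t$ implies

$$
u_{t+1}\le(1-\alpha_tw)u_t+24H^2\alpha_t\sum_{k=0}^t\beta_k\alpha_{t-k}+\frac{4H^2\alpha_t\beta_t}{w}. \tag{9}
$$

*Proof of Corollary 1.* If $\alpha w>1$, the bound $u_T\le H^2/w^2$ already suffices. Otherwise, unroll (9). The middle term is at most $24\sigma H^2\alpha^2$ at each step, and the geometric weights sum to at most $1/(\alpha w)$. The last terms sum to at most $4\sigma H^2\alpha/w$. ∎

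*Proof of Corollary 2.* For $k\le t$, we have $\alpha_{t-k}\le(k+1)\alpha_t$. By (7), $\sum_k(k+1)\beta_k=\sum_k\sigma_k\le\sigma^2$. Since $\beta_k$ is non-increasing, $4\beta_t/w=(t+1)\beta_t\alpha_t\le\sigma\alpha_t$. The last two terms of (9) thus total at most $25\sigma^2H^2\alpha_t^2=B/(t+1)^2$, where $B=400\sigma^2H^2/w^2$. Multiplying (9) by $t(t+1)$ gives

$$
t(t+1)\,u_{t+1}+2t\,u_t\le(t-1)t\,u_t+B .
$$

Summing over $t=1,\dots,T$ yields

$$
T(T+1)\,u_{T+1}+2\sum_{t=1}^Tt\,u_t\le BT .
$$

The first term gives $u_{T+1}\le B/(T+1)$, and $u_1\le H^2/w^2\le B$ holds directly. The second term and Jensen's inequality give the bound for $\tilde\xi_T$. ∎

## D Proof of Proposition 2

Take $\mathcal S=\{-1,1\}$, one action, zero reward, one-hot $\phi$ and $\psi$, $\gamma=1/2$, $D=1$, and $\theta_0=0$. The state changes sign with probability $(1-\rho)/2$, whatever the population. The Lipschitz constants can be taken arbitrarily small, $m=1$, and $H,w,\sigma$ have the stated values. The MFE has $\theta_*=0$ and uniform $\eta_*$, and $\theta_t=0$ for all $t$.

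Let $x_t=\eta_t(1)-\eta_t(-1)$, so that $\|\Delta\xi_t\|^2=x_t^2/2$. For step-sizes at most $1$, the projection is inactive and $x_{t+1}=(1-\alpha_t)x_t+\alpha_ts_{t+1}$. The moments $p_t=\mathbb E[x_t^2]$ and $q_t=\mathbb E[x_ts_{t+1}]$ satisfy

$$
p_{t+1}=(1-\alpha_t)^2p_t+2\alpha_t(1-\alpha_t)q_t+\alpha_t^2,\qquad q_{t+1}=\rho\big((1-\alpha_t)q_t+\alpha_t\big).
$$

Since $p_t-2q_t+1=\mathbb E(x_t-s_{t+1})^2\ge0$, the first recursion gives

$$
\mathcal R_t\ge\alpha_t\big(q_t-\tfrac{15}{16}p_t\big). \tag{10}
$$

*Item 1.* With a constant step-size $\alpha$, the moments converge from any start to

$$
q=\frac{\rho\alpha}{1-\rho(1-\alpha)},\qquad p=\frac{2(1-\alpha)q+\alpha}{2-\alpha}.
$$

As $\alpha\to0$, we have $q\sim(\sigma-3)\alpha$ and $p\sim(\sigma-5/2)\alpha$. The claim follows from $\mathcal R_t\to\alpha wp/2$.

*Item 2.* Take $s_0=1$ and $x_0=1/2$. Then $q_0=\rho/2\ge9/20$ and $p_0=1/4$, so (10) gives $\mathcal R_0\ge\alpha_0/5$.

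*Item 3.* As $\alpha\to0$, the ratio $(q-\frac{15}{16}p)/\alpha$ tends to $(2\sigma-21)/32$. This is at least $3/32$, because $\sigma\ge12$. A long enough run at any sufficiently small constant step-size $\alpha$ therefore reaches a time $t$ with $q_t-\frac{15}{16}p_t\ge\alpha/16$. At that time, lower the step-size to $\alpha_t=\alpha^2$. Then (10) gives $\mathcal R_t\ge\alpha_t^{3/2}/16$. Repeat this construction indefinitely. Each run may be arbitrarily long, so we can also arrange $\sum_t\alpha_t=\infty$ and $\log\alpha_t^{-1}=o(t)$. ∎
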